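# A 1.49-Approximation Algorithm for the Joint Replenishment Problem with General Holding Costs

Claude

*Autonomous unpublished manuscript*

We consider the joint replenishment problem with deterministic, dynamic demand over a discrete finite horizon. Each order incurs a joint fixed cost and a fixed cost for every item it contains, and these ordering costs do not vary over time. The holding cost of a demand may be any nonnegative, nondecreasing function of how early it is ordered. Levi, Roundy, and Shmoys gave a 2-approximation algorithm for this model, and the best published guarantee is 1.791.

We give a deterministic 1.49-approximation algorithm. The same guarantee holds when back orders with monotone costs are allowed. It also improves on the published guarantee of 1.574 for the special case with deadlines. The algorithm rounds a linear program that describes the distribution of orders inside every window of the horizon. Its running time is polynomial, but of very high degree.

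*Key words:* approximation algorithms; linear-programming rounding; joint replenishment

## 1. Introduction.

The *joint replenishment problem* (JRP) is the basic model of coordinated ordering in deterministic inventory theory. There are $N$ items and $T$ periods, and the demand $d_{it}$ for item $i$ in period $t$ is known in advance. An order may contain any quantities of any nonempty set of items. It incurs a *joint ordering cost* $K_0$, plus an *item ordering cost* $K_i$ for each item $i$ that it contains. These costs are nonnegative and are the same in all periods.

Each positive demand $d_{it}$ must be supplied by an order in some period $s\le t$, at a *holding cost* $H^i_{st}$. Following Levi, Roundy, and Shmoys [9], we assume only that $H^i_{st}$ is nonnegative and nonincreasing in $s$. The value $+\infty$ is permitted for $s<t$, so perishable goods are included. We wish to minimize the sum of the ordering and holding costs.

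Our main result is a deterministic polynomial-time algorithm whose solution costs at most 1.49 times the optimum (Theorem 5.1). The result extends to the JRP with monotone back order costs. It also extends to the JRP with deadlines, in which each demand must be ordered within a given interval and there are no holding costs.

The JRP is NP-hard (Arkin et al. [1]), and it is APX-hard even with deadlines (Nonner and Souza [11]). Levi et al. [9] obtained a guarantee of 2 by a primal-dual method. Rounding the natural linear-programming (LP) relaxation improved this to 1.8 (Levi et al. [10]) and then to 1.791 (Bienkowski et al. [4]). Recent papers still list 1.791 as the best ratio (Dentes and Lu [6], Levi et al. [8]). For deadlines, Nonner and Souza [11] obtained $5/3$ and Bienkowski et al. [3] obtained 1.574. Approximation schemes have been developed for stationary demands and holding costs (see, e.g., Segev [12]).

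We strengthen the natural relaxation, cut the horizon into blocks, and round the blocks independently in two different ways. The *grid rounding* places joint orders at evenly spaced points of the fractional solution. It loses a factor of about $5/2$ on the joint ordering cost, but only $5/4$ on the holding cost. The *sampling rounding* draws the joint orders of each block from a distribution supplied by the LP. It loses almost nothing on the joint ordering cost, and a factor of about 1.603 on the other costs. We show that the better of the two is within 1.49 of the LP value.

Several ingredients come from earlier work. Randomly shifted grids were used for the JRP by Levi et al. [10]. Serving a deadline from the last joint order before it, and charging for the expected distance, is the method of [3, 11]. Balancing roundings with different factors on the three kinds of cost follows [4, 10]. Federgruen and Tzur [7] used partitions of the horizon, and our local distributions are in the spirit of Sherali and Adams [13]. Sampling one configuration independently for each block of time is a known technique in scheduling (Chuzhoy et al. [5], Armbruster et al. [2]). Our contribution is the relaxation for the JRP, together with an analysis of how an item with arbitrary monotone holding costs can pass cheaply between independently rounded blocks.

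The algorithm of [9] retains two advantages over ours. It is combinatorial, whereas we solve an LP whose size is a polynomial of very high degree. It also permits a time-dependent joint ordering cost, which we do not.

In §2, we present the relaxation and the framework common to both roundings. We treat the grid rounding in §3 and the sampling rounding in §4. In §5, we combine them into a deterministic algorithm, prove the guarantee, and extend it to back orders and deadlines. Section 6 lists some open questions.

## 2. A block-rounding framework.

We begin with an informal description. Once the joint orders are fixed, every item faces its own lot-sizing problem. It is therefore enough to choose a random set of periods for the joint orders, and to show that each item can use this set at small expected cost.

Each block contains a large constant amount of fractional joint ordering. Hence, we can afford an additional joint order at every boundary between blocks. An item passes through the blocks from left to right. It uses the order at a boundary when the first suitable order inside the next block comes too late. Most of the analysis bounds how often this happens.

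We now give the details. Throughout, $x^+=\max\{x,0\}$, and an *interval* is a nonempty set of consecutive periods.

### 2.1. A linear program.

In the *interval form* of the JRP, we are given a penalty $w^i_I\ge0$ for each item $i$ and interval $I$. We choose a set $S$ of periods and subsets $S_i\subseteq S$ so as to minimize
$$K_0|S|+\sum_{i=1}^N\Big(K_i|S_i|+\sum_{I:\,I\cap S_i=\emptyset}w^i_I\Big).$$

**Lemma 2.1.** *A $\rho$-approximation algorithm for the interval form yields a $\rho$-approximation algorithm for the JRP.*

*Proof.* Consider a positive demand $d_{it}$. Let $g(s)$ be the cost of supplying it from period $s$, with $g(s)=\infty$ when this is forbidden. Let $g_1<\dots<g_r$ be the finite values of $g$, and let $g_{r+1}=\infty$. By monotonicity, each set $I_j=\{s:g(s)\le g_j\}$ is an interval. Moreover,
$$\min_{s\in S_i}g(s)=g_1+\sum_{j:\,I_j\cap S_i=\emptyset}(g_{j+1}-g_j).$$
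Summing over the demands gives the interval form, apart from a nonnegative additive constant and some infinite penalties. Adding the constant back preserves any guarantee $\rho\ge1$.

Replace each infinite penalty of item $i$ by $K_0+K_i$. This does not increase the optimum. If a solution pays such a penalty, we add an order of item $i$ in that interval, and the cost does not increase. Repeating this gives a solution that pays none of the replaced penalties. □

Fix $M=50{,}000$, $\varepsilon=1/M$, and $n=(M+1)^2$. The variables $y^0_s$ and $y^i_s$ indicate a joint order and an order of item $i$ in period $s$. We write $y^i(I)=\sum_{s\in I}y^i_s$. The variable $z^i_I$ indicates that $S_i$ meets $I$.

For every interval $W$ and all sets $R\subseteq A\subseteq W$ with $|A|\le n$, there are also variables $\mu_W(A)$ and $\mu^i_W(A,R)$. The first indicates that $S\cap W=A$. The second indicates that, in addition, $S_i\cap W=R$. All variables lie in $[0,1]$, and each constraint below is imposed for all values of its free indices.

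$$\text{minimize}\quad K_0\sum_s y^0_s+\sum_{i=1}^N\Big(K_i\sum_s y^i_s+\sum_I w^i_I(1-z^i_I)\Big)\tag{P}$$

subject to

$$y^i_s\le y^0_s,\qquad z^i_I\le y^i(I),\tag{1}$$

$$z^i_{I\cup I'}\le z^i_I+z^i_{I'}\qquad\text{for adjacent disjoint intervals }I,I',\tag{2}$$

$$\sum_A\mu_W(A)\ge1-\frac{y^0(W)}{n},\qquad \sum_R\mu^i_W(A,R)=\mu_W(A),\tag{3}$$

$$\sum_A|A|\,\mu_W(A)\le y^0(W),\qquad\sum_{A,R}|R|\,\mu^i_W(A,R)\le y^i(W),\tag{4}$$

$$\sum_{A,R:\,R\cap I=\emptyset}\mu^i_W(A,R)\le1-z^i_I\qquad\text{for }I\subseteq W.\tag{5}$$

The indicator variables of any solution of the interval form satisfy (1)–(5). In particular, if $|S\cap W|>n$, then all the variables $\mu_W$ and $\mu^i_W$ vanish, and (3) holds because $y^0(W)>n$. Thus (P) is a relaxation. It has polynomial size because $n$ is a constant. From now on, we fix an optimal solution of (P).

### 2.2. Blocks, gates, and rules.

Scan the horizon from left to right, and end the current block as soon as its $y^0$-value reaches $M$. This gives blocks $B_1,\dots,B_m$ with
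$$y^0(B_k)\le M+1,\qquad m-1\le\varepsilon\sum_s y^0_s.\tag{6}$$

A *rounding* consists of independent random sets $O_k\subseteq B_k$ of *open* periods. For $k\ge2$, the first period of $B_k$ is always open.

The boundary just before $B_k$ is called its *gate*. An interval *crosses* this gate if it meets both $B_{k-1}$ and $B_k$. An *order at the gate* is placed in the first period of $B_k$, so it belongs to every interval that crosses the gate. For uniformity, we also allow orders at the gates before $B_1$ and after $B_m$. No interval crosses these two gates, and such orders are discarded.

A *rule* for item $i$ is a random choice of $S_i\subseteq\bigcup_kO_k$ such that, for every $k$, the part of $S_i$ preceding $B_k$ is independent of $O_k$. We will construct rules block by block, using only the blocks seen so far and auxiliary randomness, so this condition will be automatic. The rules appear only in the analysis, and they need not be efficiently computable.

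Both rules carry a random variable $V$, the *allowance*, from left to right. Informally, an item should order at least once per unit of fractional ordering, and $V$ is the part of that unit that remains. We use the following standard coupling.

**Lemma 2.2.** *Let $V\le1$ have distribution function $F$, with $F(v)\le\gamma v$ for $0\le v\le1$. From $V$ and fresh randomness, one can construct a variable $Q$, uniform on $(0,1/\gamma)$, such that almost surely $\gamma Q\le F(V)$ and $Q\le V$.*

*Proof.* Given $V$, choose $\xi$ uniformly between $F(V-)$ and $F(V)$. This *quantile* of $V$ is uniform on $(0,1)$. Put $Q=\xi/\gamma$. Because $F(0)=0$, we have $V>0$ almost surely, and so $\gamma Q\le F(V)\le\gamma V$. □

## 3. The grid rounding.

We start with the simpler rounding, which uses only the variables $y$. Let
$$c=2/5,\qquad L=1-c/2=4/5,\qquad\beta=1/L=5/4.$$
For each block $B$, lay out its periods on the *joint axis* $(0,y^0(B)]$, giving period $s$ a stretch of length $y^0_s$. Take a grid of spacing $c$ with a uniformly random shift, independently for each block. Open every period whose stretch contains a grid point, as well as the first period of each of $B_2,\dots,B_m$.

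Fix an item $i$. At each gate, its rule maintains an allowance $V\le1$ with two properties.

- **(G1)** If an interval $I$ ends just before the gate and contains no order of the item, then $V\le1-y^i(I)$.
- **(G2)** $\Pr[V\le v]\le\beta v$ for $0\le v\le1$.

Initially $V=1$. Consider a block $B$, and put $a=y^i(B)$. Lay out its periods also on the *item axis* $(0,a]$, using the lengths $y^i_s$. Let $\phi$ map each stretch of the joint axis linearly onto the corresponding stretch of the item axis. By (1), $\phi$ is nondecreasing and 1-Lipschitz. The *position* of a grid point is its image under $\phi$, and the gate of $B$ has position 0.

For $x\in(0,a]$, let $\omega(x)$ be the first point that $\phi$ maps to $x$. To *serve* $x$ is to order at the last grid point in $(0,\omega(x)]$, or at the gate if there is none. Let $\pi(x)$ be the position of this order. Then
$$0\le x-\pi(x)\le\min\{x,D(x)\},\tag{7}$$
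where $D(x)$ is the distance from $\omega(x)$ back to the infinite grid. For fixed $x$, this distance is uniform on $[0,c)$.

To *repair* $x$ is to order also at the first grid point after $\omega(x)$, provided that it lies in the block. By the Lipschitz property, this point lies in the block whenever $\pi(x)+c\le a$, and its position is then in $[x,\pi(x)+c]$.

Obtain $Q\le V$ from Lemma 2.2 with $\gamma=\beta$. It is uniform on $(0,L)$ and independent of the grid of $B$. The points $Q,Q+L,Q+2L,\dots$ that lie in $(0,a]$ are called *targets*. The expected number of targets in a subinterval of $(0,a]$ is $\beta$ times its length. Define
$$\eta(a)=\frac{\beta}{2c}\min\{(a-L)^+,\,c/2\}^2.$$
The rule performs the following steps.

**Step 1.** Serve every target.

**Step 2.** Repair every target $x\le a-L$ for which $x-\pi(x)>c/2$.

**Step 3.** If $a>L$, let $x^*$ be the last target. Repair $x^*$ if the quantile of the random variable $\pi(x^*)$, defined as in the proof of Lemma 2.2, is at most $\eta(a)$.

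**Step 4.** If there is no target, the new allowance is $V'=Q-a$. Otherwise, it is $1-a$ plus the largest position of an order placed in Steps 1–3.

### 3.1. Analysis of the grid rounding.

We first show that long gaps inside a block are unlikely.

**Lemma 3.1.** *For $0\le u<u'\le a$, the probability that no order has its position in $(u,u')$ is at most $\beta(1-(u'-u))^+$.*

*Proof.* Let $\ell=u'-u$, and consider two cases.

*Case 1: $\ell\le L$.* The range $(u,u')$ contains at most one target. By (7), a target $x$ in this range is served inside it if $D(x)<x-u$. Hence, the range contains an order with probability at least
$$\beta\int_0^\ell\min\{1,v/c\}\,dv\ge\beta(\ell-c/2)=1-\beta(1-\ell).$$

*Case 2: $\ell>L$.* Let $x$ be the target in $[u'-L,u')$, so that $x>u$. Suppose that $(u,u')$ contains no order. Then $\pi(x)\le u$. A repair of $x$ would have its position in $[x,u+c]\subseteq(u,u')$, so $x$ was not repaired.

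If $x\le a-L$, then Step 2 gives $x\le u+c/2=u+1-L$. There is then a target in $[u'-L,\ \min\{a,u+1\}-L]$. This has probability at most
$$\beta(\min\{a,u+1\}-u')^+.\tag{8}$$

Otherwise, $x=x^*$. Put $d=a-L-u$, so that $0<d\le a-L$ and $c/2-d=u+1-a$. Because $x^*$ is uniform on $(a-L,a]$, (7) gives
$$\Pr[\pi(x^*)\le u]\le\beta\int_d^\infty(1-v/c)^+dv=\frac{\beta\,((c-d)^+)^2}{2c}.$$
If $d\le c/2$, the right-hand side equals $\beta(c/2-d)+\beta d^2/(2c)$, which is at most $\beta(u+1-a)+\eta(a)$. If $d>c/2$, it is at most $\beta c/8=\eta(a)$. By Step 3, the probability that $\pi(x^*)\le u$ and $x^*$ is not repaired is therefore
$$\big(\Pr[\pi(x^*)\le u]-\eta(a)\big)^+\le\beta(u+1-a)^+.\tag{9}$$
The bounds (8) and (9) add up to $\beta(1-\ell)^+$. □

**Lemma 3.2.** *The new allowance satisfies (G1) and (G2).*

*Proof.* Let $I$ end with the last period of $B$ and contain no order. Suppose first that there is no target. If $I\subseteq B$, then $V'\le1-a\le1-y^i(I)$. If $I$ crosses the gate of $B$, then $V'\le V-a\le1-y^i(I)$ by (G1) for $V$.

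If there is a target, then an order was placed in $B$ or at its gate, so $I$ cannot cross that gate. Hence $I$ is a suffix of $B$, and all orders have positions at most $a-y^i(I)$. Again $V'\le1-y^i(I)$. This proves (G1).

For (G2), let $0\le v<1$. If $v<1-a$, then $V'\le v$ requires $a<Q\le a+v$, which has probability at most $\beta v$. If $v\ge1-a$, then $V'\le v$ implies that no order has its position in $(a-1+v,a)$. Lemma 3.1 bounds this probability by $\beta v$. □

Define
$$C(a)=\tfrac54a+\tfrac58(a-1)^++\eta(a).$$

**Corollary 3.1.** *The grid rounding opens at most $(5/2+\varepsilon)\sum_sy^0_s$ periods in expectation. Each item $i$ has a rule with*
$$\mathbb E|S_i|\le\sum_kC(y^i(B_k)),\qquad\Pr[S_i\cap I=\emptyset]\le\tfrac54(1-z^i_I)\quad\text{for all }I.$$

*Proof.* A block $B$ contains $y^0(B)/c$ grid points in expectation, and (6) accounts for the gates.

Step 1 places $\beta a$ orders in expectation, and Step 3 places at most $\eta(a)$. By (7), Step 2 can repair only targets in $(c/2,a-L]$, and it repairs each with probability at most $1/2$. This range has length $(a-1)^+$. The total is at most $C(a)$.

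By (1), it remains to bound the probability of missing $I$ by $\beta(1-y^i(I))^+$. If $I$ lies in one block, this follows from Lemma 3.1. Otherwise, $I$ ends with a prefix $P$ of some block. If $Q\le y^i(P)$ in that block, then the first target is served in $P$ or at the gate, and $I$ is met. By (G1), missing $I$ therefore requires
$$y^i(P)<Q\le y^i(P)+1-y^i(I).$$
The bound follows because $Q$ has density $\beta$. □

## 4. The sampling rounding.

We now use the variables $\mu$. For each block $B$ independently, draw a set $A$ with probability proportional to $\mu_B(A)$. Open its periods, as well as the first period of each of $B_2,\dots,B_m$.

Fix an item $i$. Given $A$, draw a *pattern* $R\subseteq A$ with probability $\mu^i_B(A,R)/\mu_B(A)$. By (3) and (6), we have $\sum_A\mu_B(A)\ge1/(1+\varepsilon)$. Thus (4) and (5) give
$$\mathbb E|A|\le(1+\varepsilon)y^0(B),\qquad\mathbb E|R|\le(1+\varepsilon)y^i(B),\tag{10}$$
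$$\Pr[R\cap I=\emptyset]\le(1+\varepsilon)(1-z^i_I)\qquad\text{for }I\subseteq B.\tag{11}$$

To absorb the error in (11), we replace the blocks by a sequence of *segments*. Each segment has a length in $[0,1]$ and an *entry gate*.

- A block $B$ with $y^i(B)\le1/3$ is *light*. It becomes one *plain* segment of length $y^i(B)$, whose entry gate is the gate of $B$.
- Any other block $B$ is *heavy*. It becomes a *sampled* segment of length $\Pr[R\ne\emptyset]$, with a plain segment of length $\varepsilon$ (a *pad*) on each side. The first pad and the sampled segment have the gate of $B$ as their entry gate. The second pad has the next gate.

A *span* is a run of consecutive segments, in which a sampled first segment may be cut down to a suffix of its block, and a sampled last segment may be cut down to a prefix. An interval inside a heavy block is also a span. The *length* of a span is the sum of the lengths of its pieces, where a piece $P$ of a sampled segment has length $\Pr[R\cap P\ne\emptyset]$.

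The rule may order at entry gates. It may also *keep* a pattern, which means ordering in all of its periods. A span is *covered* if a kept pattern meets one of its pieces, or if the rule orders at the entry gate of one of its segments other than the first.

Let
$$\kappa=0.603,\qquad\alpha=1+\kappa.$$
A segment is *short* if its length is at most $\kappa/\alpha$, and *long* otherwise. All plain segments are short, because $\kappa/\alpha>1/3$.

Lay out the segments on a line as intervals that are closed on the left and open on the right. Precede them by a fictitious segment of length 1. For a point $x$ at distance $u$ from the left end of its segment and $r$ from the right end, put
$$\theta(x)=\max\{\kappa u,\ \kappa-\alpha r\}\in[0,\kappa].$$
On reaching the boundary between segments at coordinate $x$, the rule has an allowance $V\le1$, with distribution function $F$, that satisfies the following.

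- **(S1)** If a span of length $\ell$ ends at this boundary and is not covered, then $V\le1-\ell$.
- **(S2)** $F(v)\le(\alpha v-\theta(x+v-1))^+$ for $0\le v<1$.

Both properties hold initially with $V=1$. The term $\theta$ makes (S2) stronger than the analogue of (G2). It records that the bound $\alpha v$ cannot be nearly tight for all $v$ at once.

For a sampled segment, the events that $R$ meets the successive prefixes of the block are nested, and the same is true for suffixes. With auxiliary randomness, we can therefore define $U$ and $Z$, each uniform on $(0,1)$, such that almost surely
$$R\text{ meets a prefix }P\iff U\le\Pr[R\cap P\ne\emptyset],$$
$$R\text{ meets a suffix }P\iff Z>1-\Pr[R\cap P\ne\emptyset].$$
The triple $(R,U,Z)$ is independent of everything that happened in earlier segments. We assume nothing about the dependence between $U$ and $Z$.

Consider the next segment. Let $a$ be its length, and put $b=1-a$. Obtain $Q\le V$ from Lemma 2.2 with $\gamma=\alpha$. The item is *active* if $Q\le a$, which has probability $\tau=\min\{1,\alpha a\}$. The rule performs the following steps.

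**Step 1.** If the item is inactive, place no order, set $V'=V-a$, and proceed to the next segment.

**Step 2.** If the segment is long and $U\le\min\{V,a\}$, keep $R$. Otherwise, order at the entry gate.

**Step 3.** Suppose that the segment is long and that the unconditional probability of keeping $R$ in Step 2 is less than $1-\alpha b$. If the item ordered at the entry gate and $R\ne\emptyset$, keep $R$ with a fixed probability. Choose this probability so that the overall probability of keeping $R$ becomes $1-\alpha b$.

**Step 4.** Set $V'=Z$ if $R$ was kept, and $V'=b$ otherwise.

A kept pattern is always nonempty, so in that case $V'>b$. We verify below that Step 3 can be carried out.

### 4.1. Analysis of the sampling rounding.

The central quantity is the probability of ordering at the entry gate. To bound it, we first estimate the savings recorded in (S2). Let $x$ be the left end of the current segment, and define
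$$f(v)=\min\{\alpha v,\ \theta(x+v-1)\}\qquad(0\le v<1).$$
Then (S2) reads $F(v)\le\alpha v-f(v)$.

**Lemma 4.1.** *Whatever the lengths of the earlier segments,*
$$\int_0^af(v)\,dv\ge\frac{\alpha\kappa a^2}{2(\alpha+\kappa)}\quad\text{for }0\le a\le\frac1\alpha,\qquad\text{and}\qquad\int_0^1f(v)\,dv\ge\frac{3\kappa}8.$$

*Proof.* Call $v\in[0,1]$ a *breakpoint* if $x+v-1$ is an end of a segment. In particular, 1 is a breakpoint.

Let $v_0$ be the last breakpoint in $[0,a]$, or 0 if there is none. On $[v_0,a)$, we have $f(v)\ge\kappa(v-v_0)$. On $[0,v_0)$, we have $f(v)\ge(\min\{\alpha v_0,\kappa\}-\alpha(v_0-v))^+$. Hence
$$\int_0^af(v)\,dv\ge\frac{\min\{\alpha v_0,\kappa\}^2}{2\alpha}+\frac{\kappa(a-v_0)^2}2.$$
If $\alpha v_0\le\kappa$, minimizing the quadratic $\alpha v_0^2/2+\kappa(a-v_0)^2/2$ over $v_0$ gives the first claim. Otherwise, the integral is at least $\kappa^2/(2\alpha)$. This suffices because $\alpha a\le1$ and $\kappa(\alpha+\kappa)>1$.

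For the second claim, let $v_1$ be the last breakpoint in $[0,\kappa/\alpha]$, or 0 if there is none. On $[0,v_1)$, we have $f(v)=\alpha v$. The breakpoints cut $[v_1,1]$ into parts, each of which ends to the right of $\kappa/\alpha$.

Consider a part of length $d$, and a point $v$ at distance $u$ from its left end. Both $\kappa u$ and $\kappa-\alpha(d-u)$ are at most $\alpha v$, and so
$$f(v)\ge\max\{\kappa u,\ \kappa-\alpha(d-u)\}.$$
If $d\le\kappa/\alpha$, the integral of this bound is $\kappa d-\alpha d^2/2\ge\kappa d/2$. If $d>\kappa/\alpha$, it is
$$\frac{\kappa d^2+\kappa^2(1-d)^2}2=\frac\kappa2\big(d-q(d)\big),\qquad\text{where }q(d)=(\alpha d-\kappa)(1-d).$$
Consequently, $\int_0^1f\ge\kappa/2-\Delta$, where
$$\Delta=\frac{v_1(\kappa-\alpha v_1)}2+\frac\kappa2\sum_{\text{parts with }d>\kappa/\alpha}q(d).$$
It remains to show that $\Delta\le\kappa/8$. The sum has at most two terms, because $3\kappa>\alpha$.

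If it has at most one term, then $q\le1/(4\alpha)$ gives $\Delta\le\kappa^2/(8\alpha)+\kappa/(8\alpha)=\kappa/8$.

Suppose that it has two terms. The function $q$ is concave, and it is increasing on $[0,1/2]$. Thus the sum is at most $2q((1-v_1)/2)\le(1-\kappa)/2-\kappa v_1$. Maximizing over $v_1$ gives
$$\Delta\le\frac{\kappa(1-\kappa)}4+\frac{\kappa^2(1-\kappa)^2}{8\alpha}<0.065<\frac\kappa8.\qquad\square$$

For $0\le a\le1$, define
$$\sigma(a)=\Big(0.0276-\frac{1-a}6\Big)^+,\qquad\psi(a)=\kappa a-\sigma(a).$$
The function $\sigma$ vanishes on $[0,0.8344]$. The function $\psi$ is increasing, with slope at most $\kappa$.

**Lemma 4.2.** *In a long segment, the probability $J$ of ordering at the entry gate is at most $\kappa-\sigma(a)$.*

*Proof.* The variable $U$ is independent of $(V,Q)$, and $V\le a$ implies that the item is active. Therefore,
$$J=\tau-\int_0^a\Pr[\text{active and }V>v]\,dv=b\tau+\int_0^aF(v)\,dv.$$

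Suppose that $a\le1/\alpha$. Then $\tau=\alpha a$, and Lemma 4.1 gives
$$J\le\alpha ab+\int_0^a(\alpha v-f(v))\,dv\le\alpha a-\frac{\alpha(\alpha+2\kappa)}{2(\alpha+\kappa)}a^2.$$
The last expression increases on $[0,1/\alpha]$. Its value at $1/\alpha$ is
$$1-\frac{\alpha+2\kappa}{2\alpha(\alpha+\kappa)}<0.6029<\kappa.$$

Now suppose that $a\ge1/\alpha$. Then $\tau=1$, and
$$J\le1-\int_0^a(1-\alpha v+f(v))\,dv.\tag{12}$$
Because $\kappa-\alpha(1-v)\le\theta(x+v-1)\le\kappa$, the integrand lies between $0$ and $\alpha(1-v)$ throughout $[0,1)$. The lower bound shows that the right-hand side of (12) is at most its value at $a=1/\alpha$, so $J\le\kappa$. The upper bound and Lemma 4.1 give
$$J\le\frac\alpha2-\frac{3\kappa}8+\frac{\alpha b^2}2=\kappa-0.027625+\frac{\alpha b^2}2.$$
If $\sigma(a)>0$, then $b<0.1656$, and hence $\alpha b^2/2\le b/6$. This completes the proof. □

**Lemma 4.3.** *Step 3 can be carried out, and $V'$ satisfies (S1) and (S2). The expected number of orders is at most $\alpha a$ for a plain segment, and at most $\mathbb E|R|+\psi(a)$ for a sampled segment.*

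*Proof.* In a long segment, Step 2 keeps $R$ with probability $\tau-J$. If $\alpha a\le1$, this is at least $\alpha a-\kappa=1-\alpha b$, so Step 3 is not needed. If $\alpha a>1$, the item is always active, and $\Pr[R\ne\emptyset]=a\ge1-\alpha b$. Thus Step 3 is possible. In a short segment, $\alpha b\ge1$. In every segment, then,
$$\Pr[\text{no pattern is kept}]\le\alpha b.\tag{13}$$

To prove (S1), take an uncovered span of length $\ell$ that ends with this segment. Suppose that it lies within the segment. Either no pattern was kept and $V'\le b\le1-\ell$, or the kept pattern misses the span and $V'=Z\le1-\ell$. If the span begins in an earlier segment, the item must have been inactive. Then $V'=V-a\le1-\ell$ by (S1) for $V$.

For (S2), the new boundary is at $x+a$. If $v<b$, then $V'\le v$ implies that the item is inactive and $V\le v+a$. By Lemma 2.2, this gives $\alpha a<\alpha Q\le F(v+a)$. Hence
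$$\Pr[V'\le v]\le(F(v+a)-\alpha a)^+\le(\alpha v-\theta(x+a+v-1))^+.$$
If $v=b+u$ with $0\le u<a$, then $V'\le v$ implies that no pattern is kept or that $b<Z\le b+u$. By (13),
$$\Pr[V'\le v]\le\min\{\alpha b+u,\,1\}=\alpha v-\max\{\kappa u,\ \kappa-\alpha(a-u)\}.$$
The maximum is $\theta(x+u)=\theta(x+a+v-1)$, as required.

Finally, we count orders. A short segment places $\alpha a=a+\psi(a)$ orders in expectation, and $a\le\mathbb E|R|$ if it is sampled. A long segment places at most
$$J+\Pr[R\text{ is kept}]+\mathbb E(|R|-1)^+=\max\{\tau,\ J+1-\alpha b\}+\mathbb E|R|-a.$$
Lemma 4.2 gives $J+1-\alpha b\le\alpha a-\sigma(a)$. Also $\tau\le\alpha a-\sigma(a)$, because $\alpha a-\sigma(a)>1$ whenever $\sigma(a)>0$. The claimed bound follows. □

**Lemma 4.4.** *A span of length $\ell$ is uncovered with probability at most $\alpha(1-\ell)^+$.*

*Proof.* Let the last segment of the span have length $a=1-b$. Suppose first that the span lies within this segment. If the segment is short, then $\alpha(1-\ell)\ge1$. If it is long, then $R$ is nonempty and misses the span with probability $a-\ell$. By (13), the span is uncovered with probability at most $\alpha b+a-\ell\le\alpha(1-\ell)$.

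Now suppose that the span has several pieces. Let $h\le a$ be the length of the last one, and put $\delta=1-\ell$. If the span is uncovered, then (S1) gives $V\le h+\delta$ on entering the last segment, and Step 2 places no order at its entry gate. There are two possibilities. Either the item is inactive, so that $a<Q\le h+\delta$, or Step 2 keeps a pattern that misses the last piece, so that $h<U\le\min\{a,h+\delta\}$. The total probability is at most
$$\alpha(h+\delta-a)^++(\min\{a,h+\delta\}-h)^+\le\alpha\delta^+.\qquad\square$$

We now translate these bounds back to blocks and intervals. Define
$$G(y)=y+\psi(\min\{1,y\}).$$

**Corollary 4.1.** *The sampling rounding opens at most $(1+2\varepsilon)\sum_sy^0_s$ periods in expectation. Each item $i$ has a rule with*
$$\mathbb E|S_i|\le\sum_k\big(G(y^i(B_k))+12\varepsilon\,y^i(B_k)\big),$$
$$\Pr[S_i\cap I=\emptyset]\le\alpha(1+\varepsilon)(1-z^i_I)\quad\text{for all }I.$$

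*Proof.* The first claim follows from (6) and (10).

Consider a block with $y=y^i(B)$. If it is light, it accounts for at most $\alpha y=G(y)$ orders in expectation. If it is heavy, its sampled segment has length $a\le\min\{1,y\}+\varepsilon y$ by (10). Its two pads account for at most $2\alpha\varepsilon\le6\alpha\varepsilon y$ orders. By Lemma 4.3, its total is at most
$$(1+\varepsilon)y+\psi(a)+6\alpha\varepsilon y\le G(y)+7\alpha\varepsilon y\le G(y)+12\varepsilon y.$$

If $I$ lies in a light block, then $z^i_I\le1/3$, and the claimed probability bound exceeds 1. If $I$ lies in a heavy block, the bound follows from Lemma 4.4 and (11).

Otherwise, $I$ meets several blocks. Form a span from the following: the pieces of $I$ in heavy blocks, the segments of the light blocks that $I$ meets, and all pads between these. Every entry gate in this span, except the first, is crossed by $I$. Hence $S_i$ meets $I$ whenever the span is covered.

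Each block $B$ that meets $I$ contributes at least $z^i_{I\cap B}$ to the length of the span. For a light block, this follows from (1). For a heavy block, the sampled piece contributes at least $z^i_{I\cap B}-\varepsilon$ by (11), and at least one of the block's pads belongs to the span. By (2), the span has length at least $z^i_I$. Lemma 4.4 completes the proof. □

## 5. The joint replenishment problem.

We now describe the algorithm. It applies the method of conditional expectations to each rounding, with a dynamic program in place of the rules of §§3 and 4.

Fix one of the two roundings. Each set $O_k$ has polynomially many possible values, and their probabilities can be computed in polynomial time. For the grid rounding, this is because $O_k$ changes only when a grid point passes an end of a stretch, which happens at $O(T)$ shifts.

Suppose that the last order of item $i$ before $B_k$ is in period $s$, where $s=0$ if there is none, and that the item orders in the periods $X\subseteq B_k$. Let $c^i_k(s,X)$ be $K_i|X|$ plus the penalties $w^i_I$ of all intervals $I$ that end in $B_k$ and are disjoint from $X\cup\{s\}$. Summing these quantities over the blocks gives exactly the cost of item $i$. Set $\Phi^i_{m+1}\equiv0$, and define
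$$\Phi^i_k(s,O)=\min_{X\subseteq O}\big\{c^i_k(s,X)+\Phi^i_{k+1}(\max(X\cup\{s\}))\big\},\qquad\Phi^i_k(s)=\mathbb E\,\Phi^i_k(s,O_k).\tag{14}$$
Every penalized interval lies between two consecutive elements of $X\cup\{s\}$ or after the last one. The minimum in (14) is therefore a shortest-path computation, and all these values can be found in polynomial time.

The algorithm solves (P) and forms the blocks. Then, for each of the two roundings, it processes the blocks from left to right. On reaching $B_k$, let $s_i$ be the last order of item $i$ so far. The algorithm chooses a possible value $O$ of $O_k$ that minimizes
$$K_0|O|+\sum_i\Phi^i_k(s_i,O),$$
and each item orders in a set $X\subseteq O$ that attains the minimum in (14). The cheaper of the two resulting solutions is returned.

### 5.1. Analysis of the JRP algorithm.

**Lemma 5.1.** *For either rounding, and for any choice of rules for the items, the solution constructed for that rounding costs at most $K_0\sum_k\mathbb E|O_k|$ plus the expected item ordering costs and penalties of the rules.*

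*Proof.* Consider a rule for item $i$. Let $s_k$ be its last order before $B_k$, and let $X_k=S_i\cap B_k$. Because $s_k$ is independent of $O_k$,
$$\mathbb E\big[c^i_k(s_k,X_k)+\Phi^i_{k+1}(s_{k+1})\big]\ge\mathbb E\,\Phi^i_k(s_k,O_k)=\mathbb E\,\Phi^i_k(s_k).$$
Summing over $k$ shows that the expected cost of the rule is at least $\Phi^i_1(0)$.

The algorithm's choice of $O$ in block $B_k$ is at least as good as the average choice. Its cost in that block is thus at most $K_0\mathbb E|O_k|$ plus the decrease in $\sum_i\Phi^i_k(s_i)$ from block $k$ to block $k+1$. Its total cost is therefore at most $K_0\sum_k\mathbb E|O_k|+\sum_i\Phi^i_1(0)$. □

We give weight $p=0.3265$ to the grid rounding and weight $1-p$ to the sampling rounding. Put $\rho=1+\frac32p=1.48975$. We will use the identity
$$p\beta+(1-p)\alpha=1.4877455=\rho-0.0020045.\tag{15}$$
The next lemma shows that the saving $\sigma$ of the sampling rounding, together with the slack in (15), pays for the surcharge $\eta$ of the grid rounding.

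**Lemma 5.2.** *For every $y\ge0$, we have $pC(y)+(1-p)G(y)\le\rho y$.*

*Proof.* For $y\le1$, the left-hand side minus the right-hand side equals
$$p\,\eta(y)-(1-p)\sigma(y)-0.0020045\,y.$$
On $[0,1]$, the function $\eta(y)=\frac{25}{16}((y-\frac45)^+)^2$ is convex. The function $\sigma$ is linear on each of $[0,0.8344]$ and $[0.8344,1]$. It therefore suffices to check three points.

- At $y=0$, the difference is 0.
- At $y=0.8344$, it is less than $0.00061-0.00167<0$.
- At $y=1$, it is $0.02040625-0.0185886-0.0020045<0$.

For $y>1$, the left-hand side grows with slope $\frac{15}8p+(1-p)<\rho$. □

We can now prove the main result.

**Theorem 5.1.** *There is a deterministic polynomial-time 1.49-approximation algorithm for the JRP with time-independent ordering costs and with holding costs $H^i_{st}$ that are nonnegative and nonincreasing in $s$.*

*Proof.* By Lemma 2.1, it suffices to treat the interval form. The cheaper of the two solutions costs at most their average with weights $p$ and $1-p$. We bound this average using Lemma 5.1 and Corollaries 3.1 and 4.1, and compare it term by term with the objective of (P).

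The joint ordering cost is multiplied by at most
$$p(5/2+\varepsilon)+(1-p)(1+2\varepsilon)\le\rho+2\varepsilon.$$
By Lemma 5.2, each item ordering cost is multiplied by at most $\rho+12\varepsilon$. By (15), each term $w^i_I(1-z^i_I)$ is multiplied by at most
$$p\beta+(1-p)\alpha(1+\varepsilon)\le\rho+2\varepsilon.$$
Finally, $\rho+12\varepsilon=1.48999<1.49$, and the value of (P) is a lower bound on the optimum. □

### 5.2. The JRP with back orders or deadlines.

The holding costs entered the analysis only through Lemma 2.1. That lemma uses one structural fact: for each demand and each threshold, the periods from which the demand can be supplied at a cost within the threshold are consecutive.

In the back order model of Levi et al. [9], the cost of supplying $d_{it}$ from period $s$ is nonnegative, nonincreasing for $s\le t$, and nondecreasing for $s\ge t$. The fact therefore still holds. With deadlines, the cost is zero on a given interval and infinite elsewhere, so it holds there as well.

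**Corollary 5.1.** *For time-independent ordering costs, there is a deterministic polynomial-time 1.49-approximation algorithm for the JRP with nonnegative monotone holding and back order costs.*

**Corollary 5.2.** *For time-independent ordering costs, there is a deterministic polynomial-time 1.49-approximation algorithm for the JRP with deadlines.*

## 6. Conclusions.

We have shown that the JRP with time-independent ordering costs and general monotone holding costs can be approximated within a factor below $3/2$. The program (P) lists all sets of up to $n$ periods for a very large constant $n$, so the algorithm is not practical. It would be valuable to obtain a similar guarantee with a moderate running time.

Our analysis bounds the integrality gap of (P) by 1.49. It gives no new bound for the natural relaxation, for which [3] proves a lower bound of 1.245 and [4] an upper bound of 1.791. We do not claim that the analysis of either rounding is tight. It would also be interesting to know whether the approach extends to time-dependent joint ordering costs, or to the multistage assembly problem studied in [9].

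## References

[1] Arkin, E., D. Joneja, R. Roundy. 1989. Computational complexity of uncapacitated multi-echelon production planning problems. *Oper. Res. Lett.* **8** 61–66.

[2] Armbruster, A., F. Grandoni, A. Tinguely, A. Wiese. 2026. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451.

[3] Bienkowski, M., J. Byrka, M. Chrobak, N. Dobbs, T. Nowicki, M. Sviridenko, G. Świrszcz, N. E. Young. 2015. Approximation algorithms for the joint replenishment problem with deadlines. *J. Scheduling* **18** 545–560.

[4] Bienkowski, M., J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, J. Sgall. 2014. Better approximation bounds for the joint replenishment problem. *Proc. 25th Annual ACM-SIAM Sympos. Discrete Algorithms*, 42–54.

[5] Chuzhoy, J., R. Ostrovsky, Y. Rabani. 2006. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.* **31** 730–738.

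[6] Dentes, J., H. Lu. 2026. Reformulation techniques for PDLP with applications to QUBO and joint replenishment. arXiv:2611.05076.

[7] Federgruen, A., M. Tzur. 1994. The joint replenishment problem with time-varying costs and demands: Efficient, asymptotic and ε-optimal solutions. *Oper. Res.* **42** 1067–1086.

[8] Levi, R., G. Perakis, E. Zhang. 2026. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858.

[9] Levi, R., R. O. Roundy, D. B. Shmoys. 2006. Primal-dual algorithms for deterministic inventory problems. *Math. Oper. Res.* **31** 267–284.

[10] Levi, R., R. Roundy, D. Shmoys, M. Sviridenko. 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Sci.* **54** 763–776.

[11] Nonner, T., A. Souza. 2009. Approximating the joint replenishment problem with deadlines. *Discrete Math. Algorithms Appl.* **1** 153–174.

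[12] Segev, D. 2014. An approximate dynamic-programming approach to the joint replenishment problem. *Math. Oper. Res.* **39** 432–444.

[13] Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3** 411–430.
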